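# Task Diversity Replaces Bellman Completeness in Multi-task Offline Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning for $T$ tasks in one environment, when the optimal action-value functions share an unknown $d$-dimensional representation. For a single task, realizability and concentrability are known to be insufficient for sample-efficient learning. We show that they become sufficient once there are polynomially many diverse tasks. The estimator tests each task's Bellman residual against the rewards of the other tasks. With $n$ samples per task it attains the rate $\tilde O(1/\sqrt{nT})$, with polynomial dependence on the horizon $H$. It needs no Bellman completeness, density-ratio class or model class. A variant needs no class of representations at all. We also construct a task distribution for which $d$ tasks require $2^H/\mathrm{poly}(d,H)$ transitions in total, whereas polynomially many tasks require polynomially many. The benefit of multitask learning can therefore be exponential. The guarantees tolerate misspecification and extend to a downstream task with a frozen encoder.

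## 1 Introduction

Logged experience is rarely used for one purpose only. The same transitions can be relabelled with many reward functions (Yu et al., 2021), and a common design trains one encoder with a linear head for each task. Multitask Fitted Q-Iteration (MFQI; Borsa et al., 2016) is the basic algorithm of this kind. Its modelling assumption is that the *optimal* Q-functions are linear in the shared features.

Manda and Bharadwaj (2025) study this model under concentrability and put forward an error bound of order $H^2\lambda/\sqrt{nT}$, where $\lambda$ is the concentrability coefficient. Their one-step recursion multiplies the error by $\sqrt\lambda$. To unroll it they bound $\sum_h\lambda^{(H-h)/2}$ by $H\sqrt\lambda$, although this sum is exponential in $H$ for fixed $\lambda>1$. The difficulty is more than technical. Identical copies of one task satisfy their assumptions, and single-task learning from realizability and concentrability is intractable (Foster et al., 2022; Jia et al., 2024).

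This leaves a question specific to the multitask setting. *Can a collection of tasks be learnable when each of them, given all of the data, is not?* The existing bounds for shared representations do not address it. They start from assumptions that make each task learnable, and divide the cost of the representation by $T$.

We answer the question positively. The Bellman equation gives $r=Q^*-PV^*$, so each reward function carries information about how the dynamics act on one value function. The rewards of polynomially many tasks need not represent the Bellman residual of an estimate. We prove that they nevertheless detect the part of the residual that propagates to earlier steps.

**Contributions.**

- We prove a $\tilde O(1/\sqrt{nT})$ bound, polynomial in $H$, under shared $Q^*$-realizability, concentrability and a diversity condition on the heads alone (Theorem 1).
- We show that polynomial sample complexity is possible even when no encoder class is given (Corollary 1).
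- We bound the error on a downstream task, including the error inherited from the frozen encoder (Theorem 2).
- We show that the result fails with few tasks, fails under the usual stepwise notion of diversity, and fails for MFQI itself (Theorem 3).

## 2 Related Work

**Offline Reinforcement Learning.** Classical guarantees combine concentrability with Bellman completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Foster et al. (2022) showed that completeness cannot be weakened to realizability. Jia et al. (2024) proved an exponential lower bound for policy evaluation with data generated by a behavior policy. Liu et al. (2026) give further lower bounds under partial coverage. Our hard instances adapt the planted subsets of Foster et al. and the layered construction of Jia et al.

**Multitask and Representation Learning in RL.** D'Eramo et al. (2020) analyze multitask value iteration with approximation error terms for the intermediate backups. Hu et al. (2021) and Lu et al. (2022) assume low inherent Bellman error. Diversity of heads is standard in supervised representation learning (Tripuraneni et al., 2021), and Xu et al. (2024) use a different notion of diversity to make myopic online exploration efficient. Ghosh and Bellemare (2020) study representations, learnable by auxiliary tasks, that stabilize off-policy TD learning.

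**Model-Based Multitask RL.** Cheng et al. (2022) and Ishfaq et al. (2024) assume low-rank transitions and a realizable model class. They allow task-specific dynamics, and the latter need only partial coverage. Our tasks share their dynamics, which may have any rank.

**Model-Free and Value-Based Theoretical Analyses.** Completeness can be replaced by density-ratio realizability (Xie and Jiang, 2020) or pushforward concentrability (Xie and Jiang, 2021). With trajectory data, it can also be replaced by linear realizability of every policy's value (Tkachuk et al., 2024). Our loss is the minimax loss of Antos et al. (2008), and testing residuals against a chosen function class is the framework of Zanette and Wainwright (2022). What is new here is the use of other tasks' rewards as tests, and the proof that these tests suffice.

**Summary.** Earlier positive results add an assumption that makes a single task tractable. Under our assumptions a single task remains intractable. We know of no earlier exponential separation of this kind in offline RL.

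## 3 Preliminary

**Episodic MDP.** The environment has a finite state space of arbitrary size, $K$ actions, horizon $H$, an initial distribution and unknown kernels $P_h$. We write $(P_hV)(s,a)=\mathbb E[V(s')\mid s,a]$ and $(Mf)(s)=\max_a f(s,a)$. Values, features and heads at step $H+1$ are zero. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $C,c$ denote positive absolute constants.

**Multitask Episodic MDPs.** Task $t\in[T]$ has known reward functions $r^t_h$, which may take either sign. Its optimal values satisfy $Q_h^{*,t}=r_h^t+P_hMQ_{h+1}^{*,t}$. We write $\mathrm{SubOpt}_t(\pi)$ for its optimal expected return minus the expected return of $\pi$.

### 3.1 Offline Data and Shared Representations

For each $t$ and $h$ we observe $n$ transitions $(s,a,s')$ from step $h$ of a fixed behavior policy $\pi_b^t$. The $N=nT$ transitions of one step are independent. Dependence across steps is allowed, so trajectory data are included.

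Let $\mu_h$ be the average state-action distribution of the behavior policies, and let $\nu_h$ be its state marginal. At step $h$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu_h)$, or to $L_2(\nu_h)$ for functions of the state.

An encoder $\phi=(\phi_h)_{h\le H}$ maps state-action pairs into the unit ball of $\mathbb R^d$. The learner has a class $\Phi$ of encoders. Its covering number at uniform distance $1/N$ is denoted $\mathcal N$, so $\mathcal N\le|\Phi|$.

### 3.2 Role of the Concentrability Coefficient

**Assumption 1 (Coverage).** The state-action distribution of every policy satisfies $\mu_h^\pi\le\lambda\mu_h$ for all $h$.

Following the behavior mixture and then playing a fixed action shows that $\mu_h(a\mid s)\ge1/\lambda$. Together with Jensen's inequality, this gives

$$K\le\lambda,\qquad \|P_hV\|\le\|V\|,\qquad \big\|\max_a|f|\big\|\le\sqrt\lambda\,\|f\|,\qquad \Big\|\sum_a|f|\Big\|\le\lambda\|f\|. \tag{1}$$

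One backup can thus amplify an error by $\sqrt\lambda$. Our aim is to avoid paying this factor $H$ times.

## 4 Upstream Learning and Transfer

### 4.1 Multitask Q-Learning with Reward Tests

**Algorithm 1.** The input is the pooled data, the class $\Phi$ and an integer $J\le T$.

1. Set $\mathcal F_h=\{\phi_h\cdot v:\phi\in\Phi,\ |v|\le1\}$ and form the test class
$$\mathcal G_h=(\mathcal F_h-\mathcal F_h)\ \cup\ \mathrm{conv}\{\pm r_h^u:u\le J\}.$$
2. Over one encoder $\phi\in\Phi$ and heads $|v_h^t|\le1$, with $f_h^t=\phi_h\cdot v_h^t$, minimize to within $1/N$
$$\max_{t,h}\ \sup_{g\in\mathcal G_h}\ \widehat{\mathbb E}_h\Big[2g(s,a)\big(f_h^t(s,a)-r_h^t(s,a)-Mf_{h+1}^t(s')\big)-g(s,a)^2\Big]. \tag{2}$$
Here $\widehat{\mathbb E}_h$ averages over all $N$ transitions of step $h$.
3. Return $\hat Q_h^t=\hat\phi_h\cdot\hat w_h^t$ and the greedy policies $\hat\pi^t$.

### 4.2 Theoretical Results

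**Assumption 2 (Low-rank realizability).** There are a fixed encoder $\phi^*$ with $\Sigma_h=\mathbb E_{\mu_h}[\phi_h^*\phi_h^{*\top}]\succeq\beta^2I$, heads $|w_h^t|\le1$, and an encoder $\phi^\circ\in\Phi$, such that everywhere

$$|Q_h^{*,t}-\phi_h^*\cdot w_h^t|\le\epsilon_{\rm app},\qquad |\phi_h^\circ-\phi_h^*|\le\epsilon_{\rm app}\le1.$$

Exact realizability is the case $\epsilon_{\rm app}=0$.

Call a random vector $y$ *$\sigma$-smooth* if, for every $v$, the laws of $y$ and $y+v$ are within total variation distance $|v|/(2\sigma)$.

**Assumption 3 (Task diversity).** The head sequences $w^t=(w_1^t,\dots,w_H^t)$ are i.i.d. from an unknown law, and the tasks are independent of the data. For each $h$:

- (i) given $w_{h+1},\dots,w_H$, the head $w_h$ is $\sigma$-smooth;
- (ii) the joint law of $(w_1,\dots,w_h)$ and $w_{h+1}$ has $\chi^2$-divergence at most $\kappa-1$ from the product of these two marginals.

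Here are three examples.

- Heads that are independent across steps and uniform on cubes of side $2s$ have $\sigma=s/\sqrt d$ and $\kappa=1$.
- A mixture of $k$ such laws, with unobserved labels, has the same $\sigma$. Data processing through the label gives $\kappa\le k$.
- Take an *arbitrary* law of heads with norm at most $1-s\sqrt d$, and add independent noise uniform on $[-s,s]^d$ at each step, as in smoothed analysis (Spielman and Teng, 2004). Then $\sigma=s/\sqrt d$. Conditional densities are at most $(2s)^{-d}$, so $\kappa\le s^{-d}$.

Assumptions 2 and 3 require no compatibility between dynamics and features. For any kernels, encoder and heads $w$, the rewards

$$r_h^w=\phi_h^*\cdot w_h-P_hM(\phi_{h+1}^*\cdot w_{h+1}) \tag{3}$$

have optimal values $\phi_h^*\cdot w_h$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. There is a threshold $J_0\le\big(2dH\lambda\kappa/(\beta\sigma\delta)\big)^C$ with the following property. Suppose that $J_0\le J\le T$ and*

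$$\mathcal E:=\sqrt{\frac{\log\mathcal N+J\log(3nT)}{nT}}+\epsilon_{\rm app}\le\frac1{J_0}.$$

*Put $\Gamma=C\sqrt d\,H^2\lambda^2/(\beta\sigma)^4$. For each fixed $t\in[T]$, with probability at least $1-\delta$ over the tasks and the data:*

*(a) $\displaystyle\max_h\|\hat Q_h^t-Q_h^{*,t}\|\le\Gamma\mathcal E$;*

*(b) $\mathrm{SubOpt}_t(\hat\pi^t)\le2H\sqrt\lambda\,\Gamma\mathcal E$.*

**Remarks.** With $J=J_0$ and exact realizability, the rate is $\tilde O(1/\sqrt{nT})$, even for $n=1$. The required number of tasks does not depend on $\Phi$, the number of states or the target accuracy. Misspecification is amplified only by a polynomial factor.

The proof has two parts. First, an error in a task's head is a weighted sum of later Bellman residuals, with unknown importance weights. We show that a combination of other tasks' rewards can stand in for these weights. Second, an error in the encoder at step $h$ must correlate, across tasks, with the fresh randomness in $w_h$. To first order, the errors inherited from later encoders do not. They therefore average out across tasks instead of compounding. The proofs are in the appendix.

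### 4.3 Generalization Bounds without a Hypothesis Set

**Corollary 1.** *Let Assumptions 1 and 3 hold, with $Q_h^{*,t}=\phi_h^*\cdot w_h^t$, $|w_h^t|\le1$ and $\Sigma_h\succeq\beta^2I$. There is a learner that receives only $d$, the reward functions and the data, such that for each fixed $t$, with probability at least $1-\delta$,*

$$\mathrm{SubOpt}_t(\hat\pi^t)\le\Big(\frac{2dH\lambda\kappa}{\beta\sigma\delta}\Big)^{C}\left(\sqrt{\frac{\log(2T)}{T}}+\frac{\sqrt{\log(3nT)}}{(nT)^{1/4}}\right).$$

For diverse tasks, the existence of a shared representation of known dimension thus gives sample complexity independent of the number of states.

### 4.4 Generalization Bound for a Downstream Task

Consider a new task $0$ satisfying Assumption 2, whose heads are a fresh draw from the same law. Its reward function is unknown. At each step we receive $n_0$ fresh independent transitions from $\mu_h$. Each has a label $R\in[-4,4]$ with $\mathbb E[R\mid s,a]=r_h^0(s,a)$.

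Freeze $\hat\phi$ and minimize (2) on these samples, to within $1/n_0$, over heads of norm at most $12/\sigma^2$. Use $R$ in place of the reward, and use only the tests $\mathrm{conv}\{\pm r_h^u:u\le J\}$.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $\mathcal E_0:=\sqrt{J\log(3n_0)/n_0}\le1/J_0$. With probability at least $1-3\delta$, conclusions (a) and (b) hold for task $0$ with $\mathcal E+\mathcal E_0$ in place of $\mathcal E$.*

The number of downstream labels required is independent of $\Phi$.

### 4.5 Lower Bounds

**Theorem 3.** *Let $d\ge1$ and $H\ge4$. In (a) and (b), transitions are independent across steps, $K=2$, and Assumptions 1 and 2 hold with $\lambda=16dH^2$, $\beta^2=1/(2d)$ and $\epsilon_{\rm app}=0$.*

*(a) **Few tasks.** There are a head law satisfying Assumption 3 with $\sigma=1/(4d^{3/2})$ and $\kappa=1$, and a class with $\log\mathcal N\le2dH\log(3N)$, such that for $T\le d$ every learner has, in some environment,*
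$$\mathbb E\,\mathrm{SubOpt}_1\ge c\,d^{-7}H^{-4}-8N/2^H.$$

*(b) **Stepwise diversity.** There are a head law under which each $w_h$ is marginally $\sigma$-smooth, for the same $\sigma$, and a class with $|\Phi|=2$, such that for any $T$ every learner has, in some environment,*
$$\mathbb E\,\mathrm{SubOpt}_1\ge c/d-8N/2^H.$$

*(c) **MFQI.** There is an instance satisfying Assumptions 1–3 with $d=|\Phi|=\kappa=1$, $\epsilon_{\rm app}=0$ and constant $\lambda,\beta,\sigma$, on which least-squares MFQI has $\|\hat Q_1^1-Q_1^{*,1}\|\ge1/8$ with probability at least $1/8$ whenever $H\ge C\log(2N)$. This holds for every $T$, and also for trajectory data.*

Theorem 1 applies to the instances in (a). Take the target accuracy to be $cd^{-7}H^{-4}/2$. With at most $d$ tasks, reaching it takes $2^H/\mathrm{poly}(d,H)$ transitions. With $\mathrm{poly}(d,H)$ tasks from the same law, it takes $\mathrm{poly}(d,H)$ transitions. Both counts are totals, so the gain comes from the additional reward functions.

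## 5 Conclusion

Sharing a representation of optimal values across diverse tasks can make an intractable offline problem tractable. Table 1 compares this route with earlier ones.

| Work | Needed beyond $Q^*$-realizability and coverage | Is one task tractable? |
|---|---|---|
| Chen and Jiang (2019) | Bellman completeness | Yes |
| Xie and Jiang (2021) | Pushforward concentrability | Yes |
| Tkachuk et al. (2024) | All $Q^\pi$ linear in known features; trajectories | Yes |
| Ishfaq et al. (2024) | Realizable low-rank transition model | Yes |
| This work | Many diverse tasks in one environment | No |

*Table 1: Conditions giving polynomial sample complexity.*

The result is statistical. We do not give an efficient way to minimize (2), and the exponent in $J_0$ is large and unoptimized. We require the exact rank $d$, known upstream rewards, and behavior policies that do not depend on the sampled heads. For arbitrary smoothed task laws, our threshold is polynomial only for fixed $d$. Whether Assumption 3(ii) can be removed remains open.

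## References

- Antos, Szepesvári, Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- Borsa, Graepel, Shawe-Taylor (2016). Learning shared representations in multi-task reinforcement learning. arXiv:1603.02041.
- Cesa-Bianchi, Long, Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*.
- Chen, Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- Cheng, Feng, Yang, Zhang, Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. arXiv:2206.05900.
- D'Eramo, Tateo, Bonarini, Restelli, Peters (2020). Sharing knowledge in multi-task deep reinforcement learning. *ICLR*.
- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
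- Ghosh, Bellemare (2020). Representations for stable off-policy reinforcement learning. arXiv:2007.05520.
- Hu, Chen, Jin, Li, Wang (2021). Near-optimal representation learning for linear bandits and linear RL. arXiv:2102.04132.
- Ishfaq, Nguyen-Tang, Feng, Arora, Wang, Yin, Precup (2024). Offline multitask representation learning for reinforcement learning. arXiv:2403.11574.
- Jia, Rakhlin, Sekhari, Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Liu, Snyder, Wei (2026). On the complexity of offline reinforcement learning with $Q^*$-approximation and partial coverage. arXiv:2602.12107.
- Lu, Zhao, Du, Huang (2022). Provable general function class representation learning in multitask bandits and MDPs. arXiv:2205.15701.
- Manda, Bharadwaj (2025). Generalisation in multi-task offline Q-learning. arXiv:2512.20220.
- Munos, Szepesvári (2008). Finite-time bounds for fitted value iteration. *JMLR*.
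- Spielman, Teng (2004). Smoothed analysis of algorithms. *JACM*.
- Tkachuk, Weisz, Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- Wang, Foster, Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- Xie, Jiang (2020). $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
- Xie, Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
- Xu, Xu, Jiang, Stone, Tewari (2024). Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636.
- Yu, Kumar, Chebotar, Hausman, Levine, Finn (2021). Conservative data sharing for multi-task offline reinforcement learning. *NeurIPS*.
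- Zanette, Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS*.

## A Proof of Theorem 1

Put $W=\sqrt\lambda/\beta^2$ and $Y=12/\sigma^2$. Features and heads lie in the unit ball, so $\beta,\sigma\le1$. For vector-valued functions, $\langle z,z'\rangle$ denotes the matrix $\mathbb E[zz'^\top]$. The ideal rewards (3) satisfy $|r^w_h|\le2$ and $|r_h^t-r_h^{w^t}|\le2\epsilon_{\rm app}$.

Fix the target task. For the analysis only, choose two disjoint subsets of $[J]$ that exclude it: $J_1$ *instrument* tasks and $m$ *anchor* tasks. Their sizes are fixed in Section A.5. We write $\operatorname{avg}_t$ for the average over anchors.

### A.1 Smoothness and linearization

Mixtures of $\sigma$-smooth laws are $\sigma$-smooth, so each $w_h$ is marginally $\sigma$-smooth. Let $y$ be $\sigma$-smooth and let $u$ be a unit vector. Shifting $y$ along $u$ shows that $u\cdot y$ gives mass at most $l/(2\sigma)$ to any interval of length $l$. Therefore

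$$\Pr(|u\cdot y|\le\tau)\le\tau/\sigma,\qquad \mathrm{Cov}(y)\succeq(\sigma^2/3)I. \tag{4}$$

Let $\phi_h^y(s)=\phi_h^*(s,a)$, where $a$ is the first maximizer of $\phi_h^*(s,\cdot)\cdot y$. Define

$$o_h^y(s;\tau)=\max\big\{|\phi_h^*(s,a)-\phi_h^y(s)|:\ \phi_h^*(s,a)\cdot y\ge\phi_h^y(s)\cdot y-\tau\big\}.$$

A pair of actions with feature difference $p$ contributes to this maximum only if $|p\cdot y|\le\tau$. By (4), it contributes at most $|p|\tau/\sigma\le2\tau/\sigma$ to the expected square. Summing over pairs gives

$$\mathbb E\|o_h^y(\cdot;\tau)\|^2\le\lambda^2\tau/\sigma. \tag{5}$$

Suppose that $\max_a|F(s,a)-\phi_h^*(s,a)\cdot y|\le\tau$. Then at $s$,

$$\big|M(F+\phi_h^*\cdot v)-MF-\phi_h^y\cdot v\big|\le|v|\,o_h^y(s;2\tau+2|v|). \tag{6}$$

Indeed, the difference of the maxima lies between $\phi_h^*(s,a_0)\cdot v$ and $\phi_h^*(s,a_1)\cdot v$, where $a_0,a_1$ are the two maximizers. Both actions are $(2\tau+2|v|)$-optimal for $y$. For arbitrary $F$, the left side of (6) is at most $2|v|$.

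### A.2 What the estimator guarantees

Define the residuals $\rho_h^t=\hat Q_h^t-r_h^{w^t}-P_hM\hat Q_{h+1}^t$. We take $J_0\ge d+\log(2H/\delta)$.

**Lemma 1.** *Let $\eta=C_1\mathcal E$ for a large absolute constant $C_1$. Given the tasks, with probability at least $1-\delta/2$,*

$$|\langle g,\rho_h^t\rangle|\le\eta\big(\|g\|+\|\rho_h^t\|+\eta\big) \tag{7}$$

*for all $t,h$, all reward tests $g\in\mathrm{conv}\{\pm r_h^{w^u}:u\le J\}$, and all feature tests $g=\hat\phi_h\cdot v-\phi_h^*\cdot v'$ with $|v|,|v'|\le1$.*

*Proof.* Let $X$ be the bracket in (2). Then $|X|\le16|g|\le64$. Its mean, averaged over the samples, is $2\langle g,\bar\rho\rangle-\|g\|^2$, where $\bar\rho=f_h^t-r_h^t-P_hMf_{h+1}^t$.

For fixed $t,h$, the triples $(g,f_h^t,f_{h+1}^t)$ have a uniform $O(1/N)$-net of log-size $O(\log\mathcal N+J\log(3N))$. Apply Bernstein's inequality and a union bound over the net and over $t,h$. Uniformly,

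$$|\widehat{\mathbb E}_hX-\mathbb EX|\le\tfrac12\|g\|^2+C\mathcal E^2.$$

The candidate $\phi^\circ\cdot w^t$ has $\|\bar\rho\|\le4\epsilon_{\rm app}$, so its objective is at most $C\mathcal E^2$. The same then holds for $\hat Q$. Since $\|\bar\rho-\rho_h^t\|\le2\epsilon_{\rm app}$ for $f=\hat Q$, there is $\eta_1=C\mathcal E$ with

$$2\langle g,\rho_h^t\rangle\le2\|g\|^2+\eta_1^2\qquad(g\in\mathcal G_h).$$

The class $\mathcal G_h$ is closed under multiplication by $[-1,1]$. Scaling $g$ by $\pm\min(1,\eta_1/\|g\|)$ yields $|\langle g,\rho_h^t\rangle|\le\frac32\eta_1(\|g\|+\eta_1)$. Each test in the statement is uniformly within $2\epsilon_{\rm app}$ of a member of $\mathcal G_h$, which gives (7). ∎

### A.3 Rewards imitate importance weights

Fix heads $w$ and a step $h$. Run the behavior mixture through the action at step $h$, and then act greedily for $\phi^*\cdot w$. For $k\ge h$, define the $\mathbb R^d$-valued weight $\omega_{h,k}$ by

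$$\langle\omega_{h,k},f\rangle=\mathbb E\big[\Sigma_h^{-1}\phi_h^*(s_h,a_h)\,f(s_k,a_k)\big]\quad\text{for all }f.$$

It equals a density ratio, which is at most $\lambda$ and has mean one, times a conditional mean of norm at most $\beta^{-2}$. Hence $\|\omega_{h,k}\|\le W$. It depends on $w$ only through $w_{h+1},\dots,w_k$.

For vectors $v_h,\dots,v_H$, put $L_k(v)=\phi_k^*\cdot v_k-P_k\phi_{k+1}^{w_{k+1}}\cdot v_{k+1}$. Telescoping along the trajectory gives

$$\sum_{k\ge h}\langle\omega_{h,k},L_k(v)\rangle=v_h. \tag{8}$$

**Lemma 2.** *Let $w$ be drawn independently of the instrument tasks. For $h\le k$ there is a combination $g_{h,k}=\sum_u\alpha_ur_k^{w^u}$ of instrument rewards, with $\alpha_u\in\mathbb R^d$, determined by the instrument heads and $w_{h+1},\dots,w_k$, such that*

$$\sum_u|\alpha_u|\le W\sqrt{J_1},\qquad\|g_{h,k}\|\le2W.$$

*For $\epsilon>0$, put $p=14d\lambda W/(\sigma\epsilon J_1^{1/6})$. With probability at least $1-2H^2\sqrt{\kappa p}$, for all $h\le k$,*

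$$|\langle\omega_{h,k}-g_{h,k},\phi_k^*\rangle|\le\epsilon,\qquad|\langle\omega_{h,k}-g_{h,k},P_k\phi_{k+1}^{w_{k+1}}\rangle|\le\epsilon. \tag{9}$$

*Proof.* **Step 1: matching the weight on a fresh reward.** We use the Widrow–Hoff potential argument (Cesa-Bianchi et al., 1996). List the instrument rewards at step $k$ as $r_1,\dots,r_{J_1}$. Set $z_0=\omega_{h,k}$ and $z_u=z_{u-1}-\frac14\langle z_{u-1},r_u\rangle r_u$. Since $\|r_u\|\le2$,

$$\|z_u\|^2\le\|z_{u-1}\|^2-\tfrac14|\langle z_{u-1},r_u\rangle|^2.$$

Thus $\|z_u\|\le W$ and $\sum_u|\langle z_{u-1},r_u\rangle|^2\le4W^2$.

Let $\ell(z)=\mathbb E_{w'}|\langle z,r_k^{w'}\rangle|^2$ for a fresh draw $w'$. Let $z$ be the first minimizer of $\ell$ among $z_0,\dots,z_{J_1-1}$, and put $g_{h,k}=z_0-z$. The triangle and Cauchy–Schwarz inequalities give the two stated size bounds. As $r_u$ is independent of $z_{u-1}$, we have $\mathbb E\ell(z)\le4W^2/J_1$.

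**Step 2: separating the two terms of the reward.** Condition on $z$. Write

$$\langle z,r_k^{w'}\rangle=\langle z,\phi_k^*\rangle w_k'-G(w_{k+1}'),\qquad G(y)=\langle z,P_kM(\phi_{k+1}^*\cdot y)\rangle.$$

Conditioning on the later heads and using (4) gives $|\langle z,\phi_k^*\rangle|\le\sqrt{3\ell(z)}/\sigma$. By Markov's inequality, the first bound in (9) fails with probability at most $p$. It also follows that $\mathbb E|G(y)|\le3\sqrt{\ell(z)}/\sigma$ when $y$ is an independent copy of $w_{k+1}$.

**Step 3: passing to derivatives.** The function $G$ is $W$-Lipschitz. For $\vartheta>0$ and a coordinate vector $e_j$, couple $y+\vartheta e_j$ with a copy of $y$ so that they differ with probability at most $\vartheta/(2\sigma)$. Using the Lipschitz bound when they differ gives

$$\mathbb E|G(y+\vartheta e_j)-G(y)|\le2\,\mathbb E|G(y)|+W\vartheta^2/(2\sigma).$$

By (6), this increment is within $\vartheta W\|o_{k+1}^y(\cdot;2\vartheta)\|$ of $\vartheta\langle z,P_k\phi_{k+1}^y\rangle e_j$. Divide by $\vartheta$, sum over $j$, apply (5) and average over $z$. For $\vartheta=J_1^{-1/3}$ we obtain

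$$\mathbb E|\langle z,P_k\phi_{k+1}^y\rangle|\le dW\Big(\frac{12}{\sigma\vartheta\sqrt{J_1}}+\frac{\vartheta}{2\sigma}+\lambda\sqrt{\frac{2\vartheta}{\sigma}}\Big)\le p\epsilon.$$

So the second bound in (9) would fail with probability at most $p$ if $w_{k+1}$ were independent of the earlier heads. By Assumption 3(ii) and Cauchy–Schwarz, its actual failure probability is at most $\sqrt{\kappa p}$. We may assume $p\le1$, and a union bound finishes the proof. ∎

### A.4 Averaging over tasks

For each anchor, define

$$\xi_h^t=w_h^t-\mathbb E[w_h^t\mid w_{h+1}^t,\dots,w_H^t],\qquad S_h=\operatorname{avg}_t\xi_h^t(w_h^t)^\top.$$

Let $\mathcal W_h$ be the $\sigma$-field generated by the instrument heads and the anchors' heads after step $h$. Given $\mathcal W_h$, the $\xi_h^t$ are independent and centered, and $|\xi_h^t|\le2$.

Let $\mathcal I_k$ consist of the sets of anchors $\{t:w_k^t\in\mathcal C\}$, where $\mathcal C$ is an intersection of at most $K$ open or closed homogeneous halfspaces. For real multipliers $c=(c_t)$ and $h<H$, put

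$$Z_h(c)=\max_{k>h}\ \max_{I\in\mathcal I_k}\ \Big|\frac1m\sum_{t\in I}c_t\,\xi_h^t(w_k^t)^\top\Big|.$$

**Lemma 3.** *With probability at least $1-36H/(\sigma^4m)$, every $S_h$ is invertible with $\|S_h^{-1}\|_{\rm op}\le Y/2$. If $c$ is $\mathcal W_h$-measurable, then*

$$\mathbb E[Z_h(c)^2\mid\mathcal W_h]\le\frac{Cd^3\lambda\log(2Hm)}{m}\operatorname{avg}_tc_t^2.$$

*Proof.* By (4), $\mathbb ES_h=\mathbb E\xi_h\xi_h^\top\succeq(\sigma^2/3)I$. Also $\mathbb E|S_h-\mathbb ES_h|^2\le1/m$. Chebyshev's inequality at level $\sigma^2/6$ gives the first claim.

The families $\mathcal I_k$, $k>h$, are $\mathcal W_h$-measurable, and Sauer's lemma gives $|\mathcal I_k|\le(2(m+1)^d)^K$. Each matrix entry in the definition of $Z_h$ is conditionally sub-Gaussian with variance proxy $4\sum_tc_t^2/m^2$. The expected maximum of the squares of $q$ such variables is at most $C\log(2q)$ times this proxy. Multiplying by $d^2$ and using $K\le\lambda$ gives the second claim. ∎

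These quantities control every perturbation of the encoder at once. For any $\mathbb R^d$-valued function $D_k$ and heads $w$, define

$$A_k=M\big((\phi_k^*+D_k)\cdot w_k\big)-M(\phi_k^*\cdot w_k).$$

A superscript $t$ indicates that $w=w^t$. For $k>h$, pointwise,

$$\big|\operatorname{avg}_tc_t\xi_h^t\,(D_k\cdot w_k^t)\big|\le Z_h(c)|D_k|,\qquad\big|\operatorname{avg}_tc_t\xi_h^tA_k^t(s)\big|\le Z_h(c)\sum_a|D_k(s,a)|. \tag{10}$$

The first inequality uses the full set of anchors. For the second, write

$$A_k^t(s)=\int_0^1D_k(s,a_t(u))\cdot w_k^t\,du,$$

where $a_t(u)$ is the first maximizer of $(\phi_k^*+uD_k)(s,\cdot)\cdot w_k^t$. Each set $\{t:a_t(u)=a\}$ belongs to $\mathcal I_k$. Summing over $a$ and integrating proves (10).

### A.5 The good event

Set

$$\epsilon=\frac1{2560\,YH^2W^2\lambda},\qquad\theta=\frac1{8YH\lambda}.$$

For $\tau\in(0,1]$, call $w$ *regular* if (9) holds and $\|o_h^{w_h}(\cdot;4\tau)\|\le\epsilon$ for all $h$. For $h<k$, define the multipliers

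$$c_t^{h,k}(s_0,s,a)=\phi_{h+1}^{w_{h+1}^t}(s_0)\cdot g_{h+1,k}^t(s,a).$$

They are $\mathcal W_h$-measurable and have norm at most $2W$ in $L_2(\nu_{h+1}\otimes\mu_k)$. The good event consists of three statements.

- **(E1)** $\|S_h^{-1}\|_{\rm op}\le Y/2$ for all $h$.
- **(E2)** For all $h<k$, $Z_h(\mathbf 1)\le\theta$, and $Z_h(c^{h,k})$ has norm at most $\theta$ in $L_2(\nu_{h+1}\otimes\mu_k)$.
- **(E3)** The target and all anchors are regular.

By Lemma 3 and Markov's inequality, (E1) or (E2) fails with probability at most

$$\frac{36H}{\sigma^4m}+\frac{CH^2d^3\lambda W^2\log(2Hm)}{\theta^2m}.$$

This bound does not involve $J_1$. Choose $m$ to make it at most $\delta/4$. By Lemma 2 and (5), (E3) fails with probability at most

$$(m+1)\Big(2H^2\sqrt{\kappa p}+\frac{4H\lambda^2\tau}{\sigma\epsilon^2}\Big).$$

Now choose $J_1$ and $\tau$ to make this at most $\delta/4$. The numbers $m$, $J_1$ and $1/\tau$ are polynomial in $dH\lambda\kappa/(\beta\sigma\delta)$. We require $J_0\ge m+J_1+1$. The rest of the proof is deterministic, on the good event and the event of Lemma 1.

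### A.6 Error in the heads

Consider $f_k=(\phi_k^*+D_k)\cdot(w_k+v_k)$, with residuals $\rho_k=f_k-r_k^w-P_kMf_{k+1}$. Define $U_k$, $R_k$ and $b_k$ by

$$U_k=Mf_k-M(\phi_k^*\cdot w_k)=A_k+\phi_k^{w_k}\cdot v_k+R_k,\qquad b_k=D_k\cdot w_k-P_kA_{k+1}.$$

Then

$$\rho_k=L_k(v)+b_k+D_k\cdot v_k-P_kR_{k+1}. \tag{11}$$

**Lemma 4.** *Let $w$ be regular. For all $k\ge h$, suppose that $\|D_k\|\le x$ and that $\rho_k$ satisfies (7) for the reward tests. Put $B=10HW(\eta+\sqrt\lambda x)$, and assume that*

$$W\sqrt{dJ_1}\,\eta\le\epsilon,\qquad B\le\tau\epsilon. \tag{12}$$

*Then $|v_h|\le B$, $\|R_h\|\le2\epsilon B$, and*

$$\Big|v_h+\sum_{k\ge h}\langle g_{h,k},b_k\rangle\Big|\le3HW\eta+14HW\epsilon B. \tag{13}$$

*Proof.* Let $\bar D_k=\max_a|D_k(\cdot,a)|$, so that $\|\bar D_k\|\le\sqrt\lambda x$ by (1). Since $|A_k|\le\bar D_k$, we have $\|b_k\|\le2\sqrt\lambda x$. Whenever $|v_k|\le\tau$, (6) gives

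$$|R_k|\le|v_k|\big(\bar D_k+o_k^{w_k}(\cdot;4\tau)+2\cdot\mathbf 1\{\bar D_k>\tau\}\big).$$

In that case $\|R_k\|\le|v_k|(\epsilon+3\sqrt\lambda x/\tau)\le2\epsilon|v_k|$.

Use backward induction on $h$, so that $|v_k|\le B\le\tau$ for $k>h$. Put $\bar v=\max(B,|v_h|)$. For $k\ge h$,

$$\|D_k\cdot v_k-P_kR_{k+1}\|\le3\epsilon\bar v,\qquad\|\rho_k\|\le6\bar v.$$

Each coordinate of $g_{h,k}/(W\sqrt{J_1})$ is a reward test. So (7) and (12) give

$$|\langle g_{h,k},\rho_k\rangle|\le2W\eta+\epsilon(\|\rho_k\|+\eta)\le3W\eta+6\epsilon\bar v.$$

By (9), replacing $\omega_{h,k}$ with $g_{h,k}$ changes each term of (8) by at most $2\epsilon\bar v$. Substituting (11), we obtain

$$\Big|v_h+\sum_{k\ge h}\langle g_{h,k},b_k\rangle\Big|\le H(3W\eta+6\epsilon\bar v+6W\epsilon\bar v+2\epsilon\bar v)\le3HW\eta+14HW\epsilon\bar v.$$

The sum over $k$ has norm at most $4HW\sqrt\lambda x$, and $14HW\epsilon\le1/2$. Hence $|v_h|\le B/2+\bar v/2$, which forces $\bar v=B$. All three claims follow. ∎

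### A.7 Error in the encoder

Align the learned encoder with $\phi^*$ by setting

$$\tilde\phi_h=S_h^{-1}\operatorname{avg}_t\xi_h^t\hat Q_h^t.$$

With $\Delta_h^t=\hat Q_h^t-\phi_h^*\cdot w_h^t$, the definition of $S_h$ gives

$$D_h:=\tilde\phi_h-\phi_h^*=S_h^{-1}\operatorname{avg}_t\xi_h^t\Delta_h^t. \tag{14}$$

Put $x=1600\sqrt{d\lambda}\,Y^2HW\eta$, so that $B\le20HW\sqrt\lambda x$. For a sufficiently large polynomial $J_0$, the condition $\mathcal E\le1/J_0$ implies (12) and $x<\beta$.

We prove by backward induction that $\|D_h\|\le x$ for all $h$. Assume that this holds at all steps after $h$.

**Step 1: Lemma 4 applies after step $h$.** For $k>h$ and a unit vector $u$, we have $\|\tilde\phi_k\cdot u\|\ge\beta-x>0$. The $d$ coordinates of $\tilde\phi_k$ are therefore linearly independent. They lie in the span of the $d$ coordinates of $\hat\phi_k$, so they form a basis of it. Thus $\hat Q_k^t=\tilde\phi_k\cdot(w_k^t+v_k^t)$ for some vectors $v_k^t$.

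Lemma 4 now applies to each anchor at step $h+1$. It gives $\|U_{h+1}^t\|\le2B$ and

$$\Big\|U_{h+1}^t-A_{h+1}^t+\sum_{k>h}\phi_{h+1}^{w_{h+1}^t}\cdot\langle g_{h+1,k}^t,b_k^t\rangle\Big\|\le3HW\eta+16HW\epsilon B. \tag{15}$$

For $h=H$ all the terms on the left vanish, which starts the induction.

**Step 2: the inherited error averages out.** By (10), (1) and (E2), $\|\operatorname{avg}_t\xi_h^tA_{h+1}^t\|\le\lambda\theta x$. For $k>h$ and a state $s_0$,

$$\operatorname{avg}_t\xi_h^t\Big(\phi_{h+1}^{w_{h+1}^t}(s_0)\cdot\langle g_{h+1,k}^t,b_k^t\rangle\Big)=\mathbb E_{s,a,s'}\operatorname{avg}_tc_t^{h,k}(s_0,s,a)\,\xi_h^t\big(D_k(s,a)\cdot w_k^t-A_{k+1}^t(s')\big),$$

where $(s,a,s')$ is a transition from $\mu_k$. By (10), the integrand has norm at most

$$Z_h(c^{h,k}(s_0,s,a))\Big(|D_k(s,a)|+\sum_{a'}|D_{k+1}(s',a')|\Big).$$

Cauchy–Schwarz, (1) and (E2) bound the $L_2(\nu_{h+1})$ norm of the left side by $2\lambda\theta x$. Combining these bounds with (15),

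$$\|\operatorname{avg}_t\xi_h^tU_{h+1}^t\|\le2H\lambda\theta x+6HW\eta+32HW\epsilon B. \tag{16}$$

**Step 3: testing the encoder error.** We have $\Delta_h^t=\rho_h^t+P_hU_{h+1}^t$, and $\Delta_h^t$ is a feature test. For each anchor, (7) therefore gives

$$\|\Delta_h^t\|^2\le\eta(2\|\Delta_h^t\|+2B+\eta)+2B\|\Delta_h^t\|.$$

Hence $\|\Delta_h^t\|\le3\eta+2B$, and so $\|\rho_h^t\|+\eta\le5B$.

By (E1), $|S_h^{-1}\xi_h^t|\le Y$. Each coordinate of $D_h/Y$ is thus a feature test, and (7) gives

$$|\langle D_h,\rho_h^t\rangle|\le\eta\|D_h\|+5\sqrt d\,Y\eta B.$$

Taking the scalar inner product of (14) with $D_h$ yields

$$\|D_h\|^2\le Y\|D_h\|\big(\eta+\|\operatorname{avg}_t\xi_h^tU_{h+1}^t\|\big)+5\sqrt d\,Y^2\eta B.$$

Solving this quadratic inequality and using (16),

$$\|D_h\|\le7YHW\eta+2YH\lambda\theta x+32YHW\epsilon B+\big(5\sqrt d\,Y^2\eta B\big)^{1/2}.$$

By the choices of $x$, $\theta$ and $\epsilon$, each of the four terms is at most $x/4$. This completes the induction.

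### A.8 Completing the proof

The basis argument of Step 1 now holds at every step. The target is regular, so Lemma 4 gives $|v_h^t|\le B$ for all $h$. Therefore

$$\|\hat Q_h^t-Q_h^{*,t}\|\le B+x(1+B)+\epsilon_{\rm app}\le C\sqrt d\,\lambda Y^2H^2W^2\mathcal E.$$

This proves (a). By greediness, the $Q^*$-gap of the action $\hat\pi_h^t(s)$ is at most $2\max_a|\hat Q_h^t-Q_h^{*,t}|(s,a)$. The performance difference identity and Assumption 1 then give

$$\mathrm{SubOpt}_t(\hat\pi^t)\le2\sqrt\lambda\sum_h\|\hat Q_h^t-Q_h^{*,t}\|.$$

This proves (b). ∎

The good event involves only the heads, and Lemma 1 is conditional on the tasks. The proof therefore allows $\Phi$ to depend on the reward functions.

## B Proof of Corollary 1

Let $J=\min(T,\lceil\sqrt N\rceil)$. Let $\Phi$ consist of the encoders whose step-$h$ component is the pointwise projection onto the unit ball of $\sum_{t\le J}\alpha_{t,h}r_h^t$, with $\alpha_{t,h}\in\mathbb R^d$ and $|\alpha_{t,h}|\le1$. Then $\log\mathcal N\le dHJ\log(6JN)$. Run Algorithm 1 with this class.

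Apply Lemma 3 with the first $J$ tasks as anchors. By (3),

$$S_h^{-1}\operatorname{avg}_t\xi_h^tr_h^t=\phi_h^*-S_h^{-1}P_h\operatorname{avg}_t\xi_h^tM(\phi_{h+1}^*\cdot w_{h+1}^t).$$

At each next state, group the tasks by their greedy action. This bounds the last average by $KZ_h(\mathbf 1)$, uniformly in the state. The coefficients on the left have norm at most $Y/J$, which is at most one if $J\ge Y$. Projection onto the unit ball does not increase the distance to $\phi_h^*$.

By Lemma 3 and Markov's inequality, once $J$ exceeds a polynomial threshold, Assumption 2 holds with probability at least $1-\delta/2$ with

$$\epsilon_{\rm app}\le CY\lambda\sqrt{\frac{Hd^3\lambda\log(2HJ)}{\delta J}}.$$

Theorem 1 at confidence $1-\delta/2$ gives the stated bound. If a threshold condition fails, the stated bound exceeds the trivial bound $2H$, provided its exponent $C$ is large enough. ∎

## C Proof of Theorem 2

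Work on the events of Appendix A. The new task is regular with probability at least $1-\delta$, by the calculation in Section A.5.

The candidate $\tilde\phi_h\cdot w_h^0$ is feasible, because its head in the coordinates $\hat\phi_h$ is

$$\operatorname{avg}_t\big((S_h^{-1}\xi_h^t)\cdot w_h^0\big)\hat w_h^t,$$

which has norm at most $Y$. Its residual for the reward $r^{w^0}$ is $b_h$, and $\|b_h\|\le2\sqrt\lambda x$.

Condition on all tasks and on the upstream data, and repeat the proof of Lemma 1 with this candidate. The encoder is fixed, so the net has log-size $O(J\log(3n_0))$. The temporal differences are bounded by $2Y+4$. With probability at least $1-\delta$, the fitted downstream residuals satisfy (7) for the reward tests, with

$$\eta'=C(\sqrt\lambda x+Y\mathcal E_0)$$

in place of $\eta$. Enlarging the polynomial $J_0$ ensures (12) for $\eta'$. Since $\hat\phi_h$ and $\tilde\phi_h$ have the same span, Lemma 4 applies and gives

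$$\|\hat Q_h^0-Q_h^{*,0}\|\le CHW(\sqrt\lambda x+Y\mathcal E_0)\le\Gamma(\mathcal E+\mathcal E_0).$$

The policy bound follows as in Section A.8. ∎

## D Proof of Theorem 3

The notation introduced in this appendix is local to it.

### D.1 The environments

**States and features.** Let $\alpha=1/H$ and $\mathcal C=[-\frac1{8d},\frac1{8d}]^d$. The states $Z=\{\pm e_1,\dots,\pm e_d\}$ are absorbing, with $\phi_h(z,a)=z$. For $y\in\mathcal C$, the distribution $q_y(\pm e_i)=(1\pm dy_i)/(2d)$ has mean $y$ and is affine in $y$.

There is also a block $X$ of $HN2^H$ states. At each step $h<H$, half of its states are *planted*.

The encoder is indexed by $x\in\mathcal C^{2H-1}$, with components $x_{h,a}$ for $h<H$ and $a\in\{1,2\}$, and $x_{H,1}$. For $s\in X$ and $h<H$,

$$\phi_h(s,1)=x_{h,1},\qquad\phi_h(s,2)=x_{h,2}-\tfrac34e_1\mathbf 1\{h\ge2\}.$$

At step $H$ the block is unreachable and has zero features.

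**Transitions.** Put $p_1=1-\alpha$, $p_2=1/2$ and $c_a=(1-\alpha)p_a$. At step $h<H$, let $y=x_{h+1,1}$. Under action $a$:

- A planted state moves according to $q_{c_ay}$.
- An unplanted state *continues* with probability $p_a$, and otherwise moves according to $q_{-\alpha p_ay/(1-p_a)}$.

To continue means to move to a uniform planted state if $a=1$, and to a uniform unplanted state if $a=2$. At step $H-1$ it means to draw from $q_y$.

The initial state is uniform on $Z$, on the planted states, or on the unplanted states, with probabilities $1/2$, $\alpha/2$ and $(1-\alpha)/2$.

**Tasks.** Heads are uniform on $\frac34e_1+[-\frac1{4d},\frac1{4d}]^d$, which is $\sigma$-smooth for $\sigma=1/(4d^{3/2})$. In (a) they are independent across steps. In (b) each task uses one head at all steps. The rewards are given by (3).

Since $w_h\cdot e_1\ge1/2$ and $|x_{h,a}\cdot w_h|\le1/8$, action 1 is optimal on $X$ for $2\le h<H$. From either kind of state, the mean of the next action-1 feature is $c_ay$. So on $X$, for $h<H$,

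$$r_h^w(s,a)=\phi_h(s,a)\cdot w_h-c_a\,x_{h+1,1}\cdot w_{h+1}. \tag{17}$$

The rewards do not depend on the planted sets, and those not given by (17) do not depend on $x$.

**Coverage.** The behavior policy plays action 1 with probability

$$b=\frac{\alpha}{\alpha+2(1-\alpha)^2}\in[\alpha/2,\alpha].$$

An unplanted state then sends mass to planted and unplanted states in the ratio $b(1-\alpha):(1-b)/2=\alpha:(1-\alpha)$. Thus a fraction $\alpha$ of the mass on $X$ is planted at every step $h<H$. The unplanted mass is multiplied by $(1-b)/2$ at each step, so $\nu_h(X)\le2^{-h}$.

Under any policy, the unplanted mass is multiplied by at most $1/2$. The state density ratios are therefore at most $(1-b)^{-H}\le4$ on unplanted states, $4/b$ on planted states, and $4d$ on $Z$. Actions contribute a further factor of at most $1/b\le2H$. Hence $\lambda=16dH^2$ is valid. The initial mass on $Z$ gives $\Sigma_h\succeq I/(2d)$.

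### D.2 The transitions reveal almost nothing

Choose the planted halves uniformly and independently across steps. Consider the data together with the initial state of one evaluation episode.

First erase the identities of the states in $X$. For $h\le H-2$, a sampled state in $X$ stays in $X$ with probability $c_a$. Otherwise it moves uniformly to $Z$, because the two biases cancel:

$$\alpha c_ay-(1-\alpha)\alpha p_ay=0.$$

At steps $H-1$ and $H$, each sample can be coupled to a uniform absorbing state, except with probability $2^{1-H}$. The erased data are therefore within total variation distance $4N/2^H$ of a law that does not depend on $x$.

Now restore the identities. At most $2N$ states of $X$ are seen at each step. A repeat within some step has probability at most $4HN^2/|X|=4N/2^H$. Given the hidden types and no repeat, averaging over the planted halves makes the identities at each step a uniform sequence of distinct elements.

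The full observation is thus within $\zeta=8N/2^H$ of a fixed law. Under that law, let $\pi(r)$ be the probability that the learner's policy for task 1 plays action 1 at the initial state, given that this state is in $X$. It depends only on the reward functions. Put $G=(x_{1,1}-x_{1,2})\cdot w_1^1$, so that $|G|\le1/4$. Counting only the loss at the first step, for fixed $x$ and heads,

$$\mathbb E\,\mathrm{SubOpt}_1\ge\tfrac12\big[\pi(r)\max(-G,0)+(1-\pi(r))\max(G,0)\big]-\zeta. \tag{18}$$

Define $\gamma_{H,1}=1$ and $\gamma_{h,a}=c_a\gamma_{h+1,1}$. Then

$$\gamma_{1,1}-\gamma_{1,2}=(\tfrac12-\alpha)(1-\alpha)^{2H-3}\ge\tfrac1{30}.$$

Suppose that vectors $u_1,\dots,u_H$ make $u_h\cdot w_h^t$ constant in $h$, for every task $t$. By (17), the shift

$$x_{h,a}\mapsto x_{h,a}+\gamma_{h,a}u_h \tag{19}$$

leaves every reward function unchanged.

### D.3 Part (a)

Let $\Phi$ contain the encoders for all $x\in\mathcal C^{2H-1}$. It has the stated covering number. Draw $x$ uniformly, independently of the heads.

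Since $T\le d$, there is a unit vector orthogonal to $w_h^2,\dots,w_h^T$, chosen independently of $w_h^1$. By (4), with probability at least $3/4$ its inner product with $w_h^1$ has magnitude at least $\sigma/(4H)$ for every $h$. Condition on such heads, and rescale these vectors to obtain $u_h$ with

$$u_h\cdot w_h^1=\vartheta:=\frac{\sigma}{128d^2H^2},\qquad|u_h|\le\frac1{32d^2H}.$$

The shift (19) preserves all rewards and increases $G$ by some $\gamma\in[\vartheta/30,\vartheta]$. It maps the smaller cube $(1-\frac1{4dH})\mathcal C^{2H-1}$ into $\mathcal C^{2H-1}$. The smaller cube has probability at least $1/2$.

Conditionally on the smaller cube, $G$ is a sum of independent symmetric uniform variables. Its density is symmetric, unimodal and supported in $[-1/4,1/4]$. The first coordinate of $x_{1,1}$ alone bounds this density by $9d$. Hence $\Pr(|G|>\gamma)\ge1/2$, and unimodality forces the density to be at least one on $[-\gamma,\gamma]$.

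The set of $x$ in the smaller cube with $G\in[-2\gamma/3,-\gamma/3]$ therefore has probability at least $\gamma/6$. Its shifted copy is disjoint from it and has $G\in[\gamma/3,2\gamma/3]$. For each paired point, the two brackets in (18) sum to at least $\gamma/3$. Averaging over $x$ and the heads gives

$$\mathbb E\,\mathrm{SubOpt}_1\ge\frac{(\vartheta/30)^2}{48}-\zeta\ge c\,d^{-7}H^{-4}-\zeta.$$

Some fixed $x$ and planted sets attain at least this average.

### D.4 Part (b)

Let $\Phi$ consist of the two encoders $x_{h,a}=\pm\gamma_{h,a}e_1/(8d)$. The heads are constant across steps, so by (19) the two encoders give identical rewards for every task. Their gaps $G$ are opposite, with $|G|\ge1/(480d)$. Averaging (18) over the sign gives the lower bound $1/(1920d)-\zeta$. Some fixed sign and planted sets attain at least this average.

### D.5 Part (c)

This is geometric error amplification of the kind studied by Wang et al. (2021). At steps $h<H$ there is one state, and its two actions have features $1$ and $1/4$. At step $H$ there are two equally likely states, with features $+1$ and $-1$ under both actions. The behavior policy plays the first action with probability $1/16$. Heads are independent and uniform on $[1/4,1/2]$, and rewards are given by (3). The assumptions hold with $\lambda=16$, $\beta=1/4$ and $\sigma=1/8$.

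With one encoder, MFQI fits each task separately by least squares over $[-1,1]$. It uses at most $N$ samples per step, whether or not transitions are pooled. Let $\varepsilon_h=\hat w_h^1-w_h^1$, and let $\varphi_i$ denote the sampled features at the step under consideration.

We have $\varepsilon_H=0$. Before clipping, $\varepsilon_{H-1}=w_H^1\sum_i\varphi_i\chi_i/\sum_i\varphi_i^2$, where the $\chi_i$ are independent uniform signs. The sum $\sum_i\varphi_i\chi_i$ is symmetric, is a multiple of $1/4$, and vanishes with probability at most $1/2$. So $\varepsilon_{H-1}\ge1/(16N)$ with probability at least $1/4$.

On this event, at every earlier step,

$$\varepsilon_h=\min(1-w_h^1,\ a_h\varepsilon_{h+1}),\qquad a_h=\frac{\sum_i\varphi_i}{\sum_i\varphi_i^2}\ge1.$$

We have $a_h\ge2$ whenever the first action has empirical frequency at most $1/9$. By Markov's inequality this has probability at least $7/16$, independently across steps. If $H\ge C\log(2N)$, there are at least $\log_2(8N)$ such steps with probability at least $1/2$. Then $\varepsilon_1\ge1/2$, and so $\|\hat Q_1^1-Q_1^{*,1}\|\ge1/8$. ∎
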